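# Efficient and Robust Likelihood-Free Estimation with Kernel-Regularized $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that minimize a maximum mean discrepancy (MMD) need only a simulator of the model and tolerate outliers. However, they are in general not efficient, and in $\mathbb R^d$ a fraction $\varepsilon$ of outliers can move them by order $\varepsilon\sqrt d$. We show that both defects disappear if the squared MMD is instead used to regularize a Huber-type $f$-divergence. First, we prove a finite-sample oracle inequality for arbitrary models under adversarial contamination. Then, we show for every regular parametric model that the estimator attains the Cramér–Rao bound on clean data. On contaminated data, its total variation error is at most $(2+o(1))\varepsilon$ plus a term arbitrarily close to $n^{-1/2}$. The densities need not be smooth in the data variable. Lastly, we consider location families and the Gaussian kernel. Here, gradient descent with decreasing regularization reaches the dimension-free error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in polynomial time.

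## 1 Introduction

In simulation-based inference, a family $(P_\theta)$ has to be fitted to data although its likelihood cannot be evaluated. A standard method minimizes the MMD between the data and simulated samples [3, 7]. It applies to every model and tolerates outliers, but it has two defects, both visible for $\mathcal N(\theta,I_d)$. A bounded kernel yields a bounded influence function $\varphi$, so the estimator misses the Cramér–Rao bound. At the same time, the identity $\mathbb E[\varphi(X)\cdot(X-\theta)]=d$ forces $\sup|\varphi|\ge\sqrt d$. Hence, a small fraction $\varepsilon$ of outliers can cause a bias of order $\varepsilon\sqrt d$, whereas the optimal order is $\varepsilon$, see [14, 27]. Adversarial estimators with neural discriminators attain the optimal order [12], but this guarantee concerns exact solutions of a nonconvex-nonconcave problem.

To our knowledge, two questions have remained open. Is there a likelihood-free estimator that is efficient and has contamination bias of optimal order in every regular model? Can an adversarial estimator with a generic discriminator be trained to dimension-free accuracy in polynomial time?

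In this paper, we answer the first question affirmatively, and the second one for location families. Both answers use the same criterion. It reweights the observed and the simulated points at a price given by an $f$-divergence, and it penalizes the squared MMD that remains. Evaluating it is a convex quadratic program.

Our first contribution is statistical. We prove an oracle inequality without assumptions on the model (Theorem 5). For a regular model with Fisher information $I$ and any slowly diverging sequence $a_n$, a single estimator that does not know $\varepsilon$ satisfies
$$
\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I^{-1})\quad\text{if }\varepsilon=0,\qquad \mathrm{TV}(P_{\hat\theta},P_{\theta_0})\le(2+o(1))\varepsilon+a_n^2n^{-1/2}\quad\text{for all }\varepsilon,
$$
the latter with probability tending to one (Theorems 7 and 10). No consistent estimator improves the contamination term by more than a factor of two.

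Our second contribution is computational. For location families, low sublevel sets of the criterion contain no spurious stationary points. This yields a gradient method with error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ that uses $O(d^2/\varepsilon^2)$ samples and steps (Theorem 14). For Gaussian noise, statistical query algorithms of polynomial complexity cannot achieve an error of smaller order [9].

### 1.1 Related work

Briol et al. [3] describe the trade-off between efficiency and robustness of minimum MMD estimators. Chérief-Abdellatif and Alquier [7] prove finite-sample bounds in the MMD, and related bounds hold for kernelized Bregman divergences [24]. Gradient methods for the MMD objective are analyzed in [16]. In contrast to these bounds, ours measure the effect of contamination in total variation.

Efficient simulation-based estimators arise from a continuum of moment conditions with Tikhonov regularization [4, 5], or from discriminators that approximate the optimal one fast enough [15]. These results give no guarantee under adversarial contamination. On clean data, our criterion reduces to a quadratic form as in [5], and the mechanism behind its efficiency is theirs.

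Minimum Hellinger estimators [2] and $\rho$-estimators [1] combine robustness with efficiency, but they use the model densities. The likelihood-free version in [11] relies on density estimates. Trade-offs within a class of density-based divergences are determined in [21]. The factor two for minimum distance functionals goes back to Donoho and Liu [10].

Polynomial-time robust mean estimation was initiated in [8, 17]. The papers [6, 28] exclude spurious stationary points for objectives designed for that task. As in these works, our proof detects a shifted mean through a second moment. Our objective, however, does not depend on the model. Wang and Tan [26] study concave spline discriminators for the Gaussian model, with guarantees for exact solutions of the outer problem.

MMD-regularized $f$-divergences were studied by Glaser et al. [13] and identified as Moreau envelopes by Stein et al. [22]. From [22], we use the dual formula and the argument that a small MMD keeps the pointwise thresholds inactive. Hinge discriminators appear in [19], and the trimming of both measures appears in robust optimal transport [20].

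### 1.2 Outline of the paper

Section 2 provides the required facts on kernel discrepancies. In Section 3, we define the estimator and prove the oracle inequality. Robustness and efficiency in regular models follow in Section 4. Section 5 contains the algorithm and its analysis, and Section 6 discusses limitations.

## 2 Discrepancies in Reproducing Kernel Hilbert Spaces

We first introduce a strengthened MMD that also controls clipped functions. Afterwards, we turn to the regularized total variation, in which our finite-sample bound is stated.

### 2.1 Kernels and MMDs

We write $\mu h=\int h\,\mathrm d\mu$, denote the total variation norm by $\|\mu\|_1$, and set $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Let $K$ be a continuous, positive definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $(\mathcal H,\|\cdot\|)$.

**Assumption 1.** It holds $K(x,x)\le1$ for all $x$, and $\mathcal H\cap\mathcal C_0(\mathbb R^d)$ is dense in $\mathcal C_0(\mathbb R^d)$.

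Gaussian kernels fulfill this assumption. It implies that $\|h\|_\infty\le\|h\|$, that $\mathcal H$ is dense in every $L^2(P)$, and that
$$
\|\mu\|_1=\sup\{\mu h: h\in\mathcal H,\ \|h\|_\infty\le1\}.\tag{1}
$$
The mean embedding $m_\mu\in\mathcal H$ is defined by $\langle m_\mu,h\rangle=\mu h$, and the MMD is $d_K(\mu,\nu)=\|m_\mu-m_\nu\|$. The operator $\Sigma_P$ is given by $\langle g,\Sigma_Ph\rangle=P(gh)$. For probability measures, we set
$$
\rho(P,Q)=\sup\Big\{\Big|\int|h-s|\,\mathrm d(P-Q)\Big|:\|h\|\le1,\ s\in\mathbb R\Big\}.
$$
Let $\chi(t)=\frac12(|t+1|-|t-1|)$ be the projection onto $[-1,1]$. Choosing $s=1$ and using homogeneity, respectively, we get
$$
d_K(P,Q)\le\rho(P,Q),\qquad |(P-Q)\chi(h)|\le\min\{\rho(P,Q)\|h\|,\ 2\,\mathrm{TV}(P,Q)\}.\tag{2}
$$

**Lemma 1.** *Let $\bar P$ be the empirical measure of $n$ independent samples from $P$. For every continuous kernel with $K(x,x)\le 1$, it holds with probability at least $1-\beta$ that $\rho(\bar P,P)\le(8+\sqrt{2\log(1/\beta)})/\sqrt n$.*

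*Proof.* It suffices to consider $|s|\le1$. With Rademacher signs $\sigma_i$, symmetrization and the contraction principle [18, Thm. 4.12] give
$$
\mathbb E\rho(\bar P,P)\le4\,\mathbb E\sup_{h,s}\Big|\frac1n\sum_i\sigma_i(h(X_i)-s)\Big|\le\frac8{\sqrt n}.
$$
Changing one sample changes $\rho$ by at most $2/n$, so McDiarmid's inequality yields the claim. ∎

### 2.2 Regularized $f$-Divergences

Let $f\ge 0$ be convex and lower semicontinuous on $[0,\infty)$ with its only zero at $1$, and let $f'_\infty=\lim_{t\to\infty}f(t)/t$. For dense $\mathcal H\subset\mathcal C_0(\mathbb R^d)$, it is shown in [22, Sec. 3] that
$$
\min_{\sigma\ge0}\Big\{D_f(\sigma\mid P)+\frac{d_K(\sigma,Q)^2}{2\lambda}\Big\}=\max_{h\in\mathcal H,\ h\le f'_\infty}\Big\{Qh-Pf^*(h)-\frac\lambda2\|h\|^2\Big\},\tag{3}
$$
and that this is a Moreau envelope on $\mathcal H$, evaluated at $m_Q$. For $f(t)=|t-1|$ and parameter $2\lambda$, the right-hand side becomes
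$$
T_\lambda(Q\mid P):=\sup_{h\in\mathcal H,\ h\le1}\big\{Qh-P\max(h,-1)-\lambda\|h\|^2\big\}.\tag{4}
$$
We take (4) as a definition for all our kernels. Under the conditions of (3), a bound $T_\lambda\le\eta$ places $Q$ within MMD $2\sqrt{\lambda\eta}$ of a measure $\sigma$ with $\|\sigma-P\|_1\le\eta$.

The constraint in (4) is one-sided. As a result, $T_\lambda$ controls expectations in units of standard deviations.

**Lemma 2.** *Let $K=(1+K_0)^2/4$, where $K_0$ fulfills Assumption 1 and has RKHS $(\mathcal H_0,\|\cdot\|_0)$. If $\lambda\le1$ and $T_\lambda(Q\mid P)\le\frac12$, then every $g\in\mathcal H_0$ satisfies*
$$
(Qg-Pg)^2\le10\,T_\lambda(Q\mid P)\,\max\big\{\operatorname{Var}_Pg,\ \operatorname{Var}_Qg,\ 16\sqrt\lambda\,\|g\|_0^2\big\}.
$$

*Proof.* We may assume that the maximum is one and that $\delta:=Qg-Pg\ge0$. Let $\tilde g=g-Pg$ and $B=\|g\|_0$. For $t\in[0,\frac12]$, set $h=t\tilde g(2-t\tilde g)\le1$. In the RKHS of $1+K_0$, the two factors have norms at most $\sqrt2tB$ and $2+B$. The norm inequality for product kernels gives
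$$
\lambda\|h\|^2\le8\lambda t^2B^2(2+B)^2\le3t^2.
$$
Further, $\max(h,-1)\le2t\tilde g+t^2\tilde g^2$ and $Qh\ge2t\delta-t^2(1+\delta^2)$. Thus, $T_\lambda\ge2t\delta-t^2(5+\delta^2)$. The choice $t=\delta/(5+\delta^2)$ yields $T_\lambda\ge\delta^2/(5+\delta^2)$, and the claim follows. ∎

## 3 The Regularized Huber Divergence

In Subsection 3.1, we construct a criterion that is quadratic for nearby measures. In Subsection 3.2, we show that it reacts to contamination like the total variation.

### 3.1 Definition and Primal Formulation

For $\tau\in(0,1]$, consider the conjugate pair
$$
f(w)=\begin{cases}(w-1)^2/(2\tau),&|w-1|\le\tau,\\ 1-w-\tau/2,&0\le w<1-\tau,\\ \infty,&\text{else},\end{cases}\qquad f^*(t)=\chi(t)+\frac\tau2\chi(t)^2+(1+\tau)(t-1)_+ .
$$
For $\lambda>0$ and probability measures $Q,P$, we define
$$
D_\lambda(Q\mid P)=\max_{h\in\mathcal H}\Big\{Q\min(h,1)-Pf^*(h)-\frac\lambda2\|h\|^2\Big\}.\tag{5}
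$$
The objective is continuous and strongly concave, and it vanishes at $h=0$. Hence, it has a unique maximizer $\hat h$, and $D_\lambda\ge0$. For $\tau\to0$, problem (5) is a support vector machine. We will use that
$$
\min(t,1)\le\chi(t)\le f^*(t)\ \text{ for all }t,\qquad f^*(t)\le\chi(t)+\tau/2\ \text{ for }t\le1.\tag{6}
$$

For $Q=\frac1m\sum_j\delta_{y_j}$ and $P=\frac1n\sum_i\delta_{x_i}$, and for weights $u\in[0,1]^m$ and $w\in[0,1+\tau]^n$, we set
$$
h_{u,w}=\frac1\lambda\Big(\frac1m\sum_ju_jK(y_j,\cdot)-\frac1n\sum_iw_iK(x_i,\cdot)\Big),
$$
$$
\Phi(u,w)=\frac1m\sum_j(1-u_j)+\frac1n\sum_if(w_i)+\frac\lambda2\|h_{u,w}\|^2 .
$$
Minimizing $\Phi$ is a convex quadratic program after one slack variable is added for each $w_i$. For $u\equiv1$, the minimum over $w$ is the left-hand side of (3). The weights $u$ compensate for data that have been deleted.

**Lemma 3.** *Let $\Delta=m_Q-m_P$.*

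*i) It holds $D_{\lambda/2}\le2D_\lambda$, and for $t\in[0,1]$,*
$$
t\|\Delta\|-\frac{\tau+\lambda}2t^2\le D_\lambda(Q\mid P)\le\frac{\|\Delta\|^2}{2\lambda}.
$$

*ii) If $\|\Delta\|<\lambda$, then $D_\lambda(Q\mid P)=\frac12\langle\Delta,(\tau\Sigma_P+\lambda)^{-1}\Delta\rangle$.*

*iii) For empirical measures, $D_\lambda=\min\Phi$ and $\Phi(u,w)\ge D_\lambda+\frac\lambda2\|h_{u,w}-\hat h\|^2$.*

*Proof.* i) By concavity, the objective for $\lambda$ at $h/2$ is at least half the objective for $\lambda/2$ at $h$. The upper bound follows from $\min(t,1)\le t\le f^*(t)$. On the unit ball of $\mathcal H$, the objective equals $\langle\Delta,h\rangle-\frac12\langle h,(\tau\Sigma_P+\lambda)h\rangle$. Inserting $h=t\Delta/\|\Delta\|$ gives the lower bound.

ii) The maximizer of this quadratic function has norm at most $\|\Delta\|/\lambda<1$. It is therefore a local, and thus global, maximizer in (5).

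iii) Consider
$$
\mathcal L(u,w,h)=\frac1m\sum_j(1-u_j)+\frac1n\sum_if(w_i)+\lambda\langle h,h_{u,w}\rangle-\frac\lambda2\|h\|^2.
$$
Its minimum over $(u,w)$ is the objective in (5), and its maximum over $h$ is $\Phi$. Since the weights range over a compact box, Sion's minimax theorem gives $D_\lambda=\min\Phi$. Finally, $\Phi(u,w)-\frac\lambda2\|h_{u,w}-\hat h\|^2=\mathcal L(u,w,\hat h)\ge D_\lambda$. ∎

### 3.2 An Oracle Inequality

Let $\bar P$ be the empirical measure of $n$ independent samples from $P$. An adversary with full information replaces at most $\varepsilon n$ of them. We observe the resulting empirical measure $\hat P$, which satisfies $\mathrm{TV}(\hat P,\bar P)\le\varepsilon$.

**Lemma 4.** *If $\rho(\bar P,P)\le r$ and $\rho(\hat Q,Q)\le r$, then*
$$
T_\lambda(Q\mid P)-2\varepsilon-\frac\tau2-\frac{2r^2}\lambda\le D_\lambda(\hat Q\mid\hat P)\le2\,\mathrm{TV}(Q,P)+2\varepsilon+\frac{2r^2}\lambda .
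$$

*Proof.* By (6) and (2), the maximizer $\hat h$ satisfies
$$
D_\lambda(\hat Q\mid\hat P)\le(Q-P)\chi(\hat h)+2\varepsilon+2r\|\hat h\|-\frac\lambda2\|\hat h\|^2.\tag{7}
$$
In the same way, every $h\le1$ satisfies
$$
D_\lambda(\hat Q\mid\hat P)\ge Qh-P\chi(h)-2\varepsilon-\frac\tau2-2r\|h\|-\frac\lambda2\|h\|^2,
$$
where $\chi(h)=\max(h,-1)$. Both claims now follow from $2r\|h\|\le2r^2/\lambda+\lambda\|h\|^2/2$. ∎

Let $\Theta_n$ be a set of candidate parameters, and let $Q_\theta$ be the empirical measure of $m$ simulations from $P_\theta$. Our *estimator* is any $\hat\theta\in\Theta_n$ with
$$
D_\lambda(Q_{\hat\theta}\mid\hat P)\le\inf_{\theta\in\Theta_n}D_\lambda(Q_\theta\mid\hat P)+\frac1n.\tag{8}
$$

**Theorem 5.** *If $\rho(\bar P,P)\le r$ and $\sup_{\theta\in\Theta_n}\rho(Q_\theta,P_\theta)\le r$, then*
$$
T_\lambda(P_{\hat\theta}\mid P)\le2\inf_{\theta\in\Theta_n}\mathrm{TV}(P_\theta,P)+4\varepsilon+\frac\tau2+\frac{4r^2}\lambda+\frac1n .
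$$

*Proof.* Apply the lower bound of Lemma 4 to the left-hand side of (8) and the upper bound to its right-hand side. ∎

For finite $\Theta_n$ and $m\ge n$, Lemma 1 allows $r^2=O(\log(2|\Theta_n|/\beta)/n)$ with probability $1-\beta$. If $P$ is a candidate and $\lambda=\tau=r$, the bound is $4\varepsilon+O(r)$. For the kernels of Lemma 2, every statistic $g$ is then matched up to $O(\sqrt{\varepsilon+r})$ standard deviations, as soon as its variance exceeds $16\sqrt r\|g\|_0^2$. For comparison, an MMD bound leaves an error of order $\varepsilon\|g\|_0$ at every sample size.

## 4 Robustness and Efficiency in Regular Models

We now fix a parametric model and let $n\to\infty$. The assumptions concern only the dependence on $\theta$.

**Assumption 2.** The set $\Theta\subset\mathbb R^k$ is compact, the map $\theta\mapsto P_\theta$ is injective and continuous in total variation, and $P=P_{\theta_0}$ for an interior point $\theta_0$. Near $\theta_0$, there are densities $p_\theta$ with respect to a $\sigma$-finite measure such that $\theta\mapsto\sqrt{p_\theta}$ is Lipschitz in $L^2$. With $p=p_{\theta_0}$, it holds
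$$
s_v:=\sqrt{p_{\theta_0+v}}-\sqrt p=\tfrac12(v\cdot S)\sqrt p+e_v,\qquad\|e_v\|_2=o(|v|),
$$
where $I=P(SS^\top)$ is finite and invertible.

This is differentiability in quadratic mean, and it implies $PS=0$. Squaring gives
$$
p_{\theta_0+v}-p-(v\cdot S)p=2e_v\sqrt p+s_v^2.\tag{9}
$$

**Assumption 3.** For some $a=a_n\to\infty$ with $a=o(n^{1/4})$, we use $\lambda=a/\sqrt n$ and $\tau=a^2/\sqrt n$. The set $\Theta_n$ is an $o(n^{-1/2})$-net of $\Theta$, and $\sup_{\theta\in\Theta_n}\rho(Q_\theta,P_\theta)=o_P(1/(a\sqrt n))$.

By Lemma 1, the last condition holds for a grid of polynomial size and $m/(a^2n\log n)\to\infty$. Thus, the simulator can be a black box, and no tuning parameter depends on the model.

### 4.1 Robustness

Along a regular model, a bounded subset of $\mathcal H$ almost realizes the total variation.

**Lemma 6.** *There are $c,C>0$ with $c|\theta-\theta_0|\le\|P_\theta-P\|_1\le C|\theta-\theta_0|$ on $\Theta$. For every $\gamma\in(0,1)$, there is $R<\infty$ such that each $\theta\in\Theta$ admits some $h\in\mathcal H$ with*
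$$
\|h\|\le R,\qquad\|h\|_\infty\le1,\qquad(P_\theta-P)h\ge(1-\gamma)\|P_\theta-P\|_1.
$$
*In particular, $|\theta-\theta_0|\le C'd_K(P_\theta,P)$ for some constant $C'$.*

*Proof.* Consider the measures $(P_\theta-P)/|\theta-\theta_0|$ for $\theta\ne\theta_0$. Every sequence of them has a subsequence that converges in $\|\cdot\|_1$. Its limit is either of the same form or, by (9), equal to $(v\cdot S)P$ with $|v|=1$. Hence, their closure $\mathcal A$ is compact. It does not contain zero, since the model is injective and $I$ is invertible. This proves the first claim.

By (1), the open sets $\{\mu:\mu h>(1-\gamma)\|\mu\|_1\}$ with $h\in\mathcal H$ and $\|h\|_\infty\le1$ cover $\mathcal A$. A finite subcover provides $R$. The last claim follows from $(P_\theta-P)h\le R\,d_K(P_\theta,P)$. ∎

**Theorem 7.** *Let Assumptions 1–3 hold and let $\gamma>0$. With probability tending to one, simultaneously for all $\varepsilon\in[0,1]$ and all actions of the adversary,*
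$$
\mathrm{TV}(P_{\hat\theta},P)\le(2+\gamma)\varepsilon+a_n^2n^{-1/2}.
$$

*Proof.* With probability tending to one, Theorem 5 applies with $r=\lambda=o(\tau)$. By Lemma 6, the infimum in that theorem is $o(n^{-1/2})$. Inserting the test function of Lemma 6 for a small $\gamma'$ into (4), we get
$$
2(1-\gamma')\mathrm{TV}(P_{\hat\theta},P)\le T_\lambda(P_{\hat\theta}\mid P)+\lambda R^2\le4\varepsilon+\frac\tau2+o(\tau).\qquad∎
$$

**Remark 8.** Fix $\theta$ with $\mathrm{TV}(P_\theta,P)<\varepsilon$. By a maximal coupling, the adversary can turn the data into a sample from $P_\theta$ with probability tending to one. Any estimator that is consistent on clean data then has error $\mathrm{TV}(P_\theta,P)-o_P(1)$. For small $\varepsilon$, this can be made arbitrarily close to $\varepsilon$. Hence, the contamination term in Theorem 7 is within a factor of two of the optimum in every model.

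### 4.2 Efficiency

Let $\kappa=\lambda/\tau=1/a$ and $\Sigma=\Sigma_P$. The inner product $\langle y,y'\rangle_\kappa=\langle y,(\Sigma+\kappa)^{-1}y'\rangle$ has the norm
$$
|y|_\kappa=\sup\{\langle y,h\rangle:Ph^2+\kappa\|h\|^2\le1\}\le\sqrt a\,\|y\|.\tag{10}
$$
We first expand $\Gamma(\theta)=|m_{P_\theta}-m_{\bar P}|_\kappa^2$. Since $n\Gamma(\theta_0)$ may diverge, the remainder requires a chaining argument.

**Lemma 9.** *Uniformly over $|v|\le\lambda$, it holds*
$$
\Gamma(\theta_0+v)-\Gamma(\theta_0)=v^\top Iv-2v\cdot\bar PS+o_P(1)\,(|v|^2+n^{-1}).
$$

*Proof.* Let $\iota\colon\mathcal H\to L^2(P)$ be the inclusion, so that $\Sigma=\iota^*\iota$. Set
$$
\xi=m_{\bar P}-m_P,\qquad Jv=\iota^*(v\cdot S),\qquad R_v=m_{P_{\theta_0+v}}-m_P-Jv.
$$
Then the left-hand side of the claim equals $|Jv+R_v|_\kappa^2-2\langle\xi,Jv\rangle_\kappa-2\langle\xi,R_v\rangle_\kappa$.

i) Since $\iota$ has dense range, the operators $A_\kappa=\iota(\Sigma+\kappa)^{-1}\iota^*=\iota\iota^*(\iota\iota^*+\kappa)^{-1}$ converge strongly to the identity. We apply this and Chebyshev's inequality to the coordinates of $S$ and obtain
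$$
|Jv|_\kappa^2=v^\top Iv+o(|v|^2),\qquad\langle\xi,Jv\rangle_\kappa=(\bar P-P)A_\kappa(v\cdot S)=v\cdot\bar PS+|v|\,o_P(n^{-1/2}).
$$

ii) Every $h$ in (10) has $Ph^2\le1$ and $\|h\|_\infty\le\sqrt a$. As $\sqrt a\,\lambda\to0$, equation (9) provides a sequence $\omega_n\to0$ with
$$
|R_v|_\kappa\le2\|e_v\|_2+\sqrt a\,\|s_v\|_2^2\le\omega_n|v|.
$$
For the same $h$ and $|v|,|v'|\le\lambda$, the Cauchy–Schwarz inequality gives
$$
|(P_{\theta_0+v}-P_{\theta_0+v'})h|\le\|s_v-s_{v'}\|_2\,\|h(2\sqrt p+s_v+s_{v'})\|_2\le C|v-v'|.
$$
Together with i), this shows $|R_v-R_{v'}|_\kappa\le C|v-v'|$.

iii) For $y\in\mathcal H$, the function $g=(\Sigma+\kappa)^{-1}y$ satisfies $Pg^2+\kappa\|g\|^2=|y|_\kappa^2$. In particular, $\|g\|_\infty\le\sqrt n|y|_\kappa$. By Bernstein's inequality, the $L^{2k}$ norm of $\sqrt n\langle\xi,y\rangle_\kappa=\sqrt n(\bar P-P)g$ is at most $C|y|_\kappa$.

Let $\delta\le\lambda$. By ii), the set $\{R_v:|v|\le\delta\}$ contains zero, has $|\cdot|_\kappa$-diameter at most $2\omega_n\delta$, and has $t$-packing numbers at most $(C\delta/t)^k$ for $t\le\delta$. The maximal inequality [25, Cor. 2.2.5] bounds the expected supremum by the integral of the $2k$-th root of these numbers. Hence,
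$$
\mathbb E\sup_{|v|\le\delta}\sqrt n\,|\langle\xi,R_v\rangle_\kappa|\le C\int_0^{2\omega_n\delta}\sqrt{\delta/t}\,\mathrm dt\le C'\sqrt{\omega_n}\,\delta.
$$
Summing over the dyadic shells with radii $2^j/\sqrt n$ gives
$$
\mathbb E\sup_{|v|\le\lambda}\frac{|\langle\xi,R_v\rangle_\kappa|}{|v|^2+n^{-1}}\le C\sqrt{\omega_n}\sum_{j\ge0}2^{-j}\to0.
$$
The claim follows by combining i)–iii). ∎

**Theorem 10.** *Let Assumptions 1–3 hold and let $\varepsilon=0$. Then $\hat\theta-\theta_0=I^{-1}\bar PS+o_P(n^{-1/2})$. In particular, $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I^{-1})$.*

*Proof.* Write $D(\theta)=D_\lambda(Q_\theta\mid\bar P)$ and $\Delta_\theta=m_{Q_\theta}-m_{\bar P}$. Let $v^*=I^{-1}\bar PS$, and choose $\tilde\theta\in\Theta_n$ with $\tilde\theta=\theta_0+v^*+o_P(n^{-1/2})$. Then $\|\Delta_{\tilde\theta}\|=O_P(n^{-1/2})$.

Let $\theta$ be either $\hat\theta$ or $\tilde\theta$. By (8) and the upper bound in Lemma 3 i), we have $D(\theta)=O_P(1/(a\sqrt n))$. The lower bound there with $t=a^{-3/2}$ yields
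$$
\|\Delta_\theta\|\le D(\theta)/t+\tau t=O_P(\sqrt{a/n})=o_P(\lambda).
$$
Thus, $|\theta-\theta_0|=o_P(\lambda)$ by Lemma 6. With probability tending to one, Lemma 3 ii) applies and gives
$$
\langle\Delta_\theta,(\Sigma_{\bar P}+\kappa)^{-1}\Delta_\theta\rangle=2\tau D(\theta)=O_P(a/n).
$$

The Hilbert–Schmidt norm of $\Sigma_{\bar P}-\Sigma$ is $O_P(n^{-1/2})$. Replacing $\Sigma_{\bar P}$ by $\Sigma$ therefore changes this quadratic form by a factor $1+O_P(a/\sqrt n)$. The additive change is $O_P(a^2n^{-3/2})=o_P(1/n)$. By (10) and Assumption 3, we have $|m_{Q_\theta}-m_{P_\theta}|_\kappa=o_P((an)^{-1/2})$. So replacing $Q_\theta$ by $P_\theta$ also costs $o_P(1/n)$.

We conclude that $2\tau D(\theta)=\Gamma(\theta)+o_P(1/n)$, and (8) implies $\Gamma(\hat\theta)\le\Gamma(\tilde\theta)+o_P(1/n)$. For $\hat v=\hat\theta-\theta_0$, Lemma 9 turns this into
$$
(\hat v-v^*)^\top I(\hat v-v^*)\le o_P(1)\,(|\hat v-v^*|^2+n^{-1}),
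$$
which proves the assertion. ∎

## 5 Computation for Location Families

In this section, we make the dependence on the dimension explicit and construct an algorithm. Subsection 5.1 locates the sublevel sets of the criterion. Subsection 5.2 shows that they contain no spurious stationary points, so they can be followed as $\lambda$ decreases.

**Assumption 4.** The measure $P_\theta$ is the law of $\theta+Z$, where $Z$ is the image of a standard Gaussian vector under an unknown $1$-Lipschitz map into $\mathbb R^d$, and $P=P_{\theta_0}$. The kernel is $K(x,y)=\exp(-|x-y|^2/(2b^2))$ with $b^2=C_0d$ for a large absolute constant $C_0$. We simulate independent copies $z_1,\dots,z_m$ of $Z$ once and set $Q_\theta=\frac1m\sum_j\delta_{\theta+z_j}$.

Below, $c_0$ and $C$ are a small and a large absolute constant that do not depend on $C_0$. By translation equivariance, we assume in the proofs that $\mathbb EZ=0$ and $\theta_0=0$. For unit vectors $v$, the Gaussian Poincaré and concentration inequalities give
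$$
\operatorname{Var}F(Z)\le\operatorname{Lip}(F)^2,\qquad\mathbb E|Z|^2\le d,\qquad\Pr(|v\cdot Z|>s)\le2e^{-s^2/2}.\tag{11}
$$
Differentiating the kernel shows that $|\nabla h|\le\|h\|/b$ and $\|\nabla^2h\|_{\rm op}\le\sqrt3\|h\|/b^2$. The functions $(v\cdot x)^jK(0,x)/(b^j\sqrt{j!})$, $j\ge0$, are orthonormal in $\mathcal H$, see [23, Sec. 4.4].

We also use the kernel $K'=\sum_l\partial_{x_l}\partial_{y_l}K$, which satisfies $K'(x,x)=d/b^2\le1$. Since $\partial_vh(x)=\sum_l\langle v_lh,\partial_{x_l}K(x,\cdot)\rangle$, the function $\partial_vh$ has norm at most $\|h\|$ in the RKHS of $K'$. Let $\rho'$ be the distance $\rho$ for $K'$. We work on the event
$$
\rho(\bar P,P)\le r,\qquad\rho(Q_\theta,P_\theta)\le r,\qquad\rho'(Q_\theta,P_\theta)\le r,\tag{12}
$$
which does not depend on $\theta$ by translation invariance. The parameter $\eta>0$ is required to satisfy
$$
\varepsilon\le\eta,\qquad\tau\le\eta,\qquad4r^2\le\lambda\eta,\qquad\lambda\le1.\tag{13}
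$$
We abbreviate $D_\lambda(\theta)=D_\lambda(Q_\theta\mid\hat P)$ and $\Lambda=\lambda b^4$.

### 5.1 Sublevel Sets

**Lemma 11.** *Assume (12) and (13). If $L:=D_\lambda(\theta)+\eta\le c_0$, then $\delta=|\theta-\theta_0|$ satisfies $\delta\le b/4$ and*
$$
\delta\le C\big(L\sqrt{\log(1/L)}+L^{3/4}\Lambda^{1/4}+b\sqrt{\lambda L}\big).\tag{14}
$$

*Proof.* Write $\theta=\delta v$. Lemma 4 gives $T_\lambda(P_\theta\mid P)\le3L$.

i) The function $K(\theta,\cdot)$ is $1/b$-Lipschitz. By (11),
$$
(P_\theta-P)K(\theta,\cdot)\ge1-\frac d{2b^2}-e^{-\delta^2/(2b^2)}-\frac{\sqrt d}b .
$$
If $\delta>b/4$ and $C_0$ is large, this is at least $1/50$. Then $h=K(\theta,\cdot)/100$ in (4) yields $3L\ge10^{-4}$, which is impossible for small $c_0$.

ii) Let $y=v\cdot x$ and
$$
h(x)=K(0,x)(2ty-t^2y^2),\qquad0<t\le\frac1{8(1+\delta)}.
$$
Then $h\le1$ and $\lambda\|h\|^2=4\lambda b^2t^2+2\Lambda t^4$. Since $K(0,x)y^2\le2b^2$, we have
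$$
\partial_vh=2tK(0,x)\Big(1-ty-\frac{y^2}{b^2}+\frac{ty^3}{2b^2}\Big)\ge2t\Big(1-\frac{3|x|^2}{2b^2}-2t|y|\Big).
$$
For $x=Z+sv$ with $s\in[0,\delta]$, it holds $\mathbb E|x|^2\le d+\delta^2\le b^2/6$ and $\mathbb E|y|\le1+\delta$. Hence, $\mathbb E\,\partial_vh(Z+sv)\ge t$, and integration over $s$ gives $(P_\theta-P)h\ge t\delta$.

If $h<-1$, then $|ty|>2/5$ and $-1-h\le6t^2y^2$. By (11) and the Cauchy–Schwarz inequality, $P(-1-h)_+\le Ce^{-1/(25t^2)}$. Inserting $h$ into (4), we obtain
$$
t\delta\le3L+Ce^{-1/(25t^2)}+4\lambda b^2t^2+2\Lambda t^4 .
$$
The right-hand side is at most $CL$ for
$$
t\le t_0:=\min\Big\{\frac1{5\sqrt{\log(1/L)}},\ \Big(\frac L\Lambda\Big)^{1/4},\ \frac1b\sqrt{\frac L\lambda}\Big\}.
$$
For small $c_0$, we have $t_0\le1/16$. If $t_0>1/(8(1+\delta))$, then $\delta>1$, and $t=1/(8(1+\delta))$ gives $1/16\le CL$, a contradiction. So $t_0$ is admissible and $\delta\le CL/t_0$, which implies (14). ∎

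**Corollary 12.** *Assume (12) and $\theta_0\in\Theta_n$. If $\eta:=\varepsilon+\tau+\lambda b^4+4r^2/\lambda+1/n\le c_0/3$, then the estimator (8) satisfies $|\hat\theta-\theta_0|\le C\eta\sqrt{\log(1/\eta)}$.*

*Proof.* Condition (13) holds and $\Lambda\le\eta$. By Lemma 4 and (8), we have $D_\lambda(\hat\theta)\le2\eta$. Now apply (14) with $\eta\le L\le3\eta$. ∎

For the tuning of Assumption 3 and a fixed confidence level, this gives $\eta=\varepsilon+O((a^2+ad^2)/\sqrt n)$. Thus, the efficient estimator has dimension-free contamination error already at polynomial sample sizes.

### 5.2 Stationary Points and Gradient Descent

At a stationary point, the discriminator has almost no slope on the simulated points. It can then distinguish $P_\theta$ from $P$ only through its curvature, which is expensive in $\mathcal H$.

**Proposition 13.** *Assume (12), (13) and $r\le b^{-2}$. Let $L=D_\lambda(\theta)+\eta$ satisfy $L\le c_0$ and $L\log(1/L)\le c_0\Lambda$, and let $\hat h$ be the maximizer in (5). Suppose that some $u\in[0,1]^m$ with $\frac1m\sum_ju_j\ge\frac12$ fulfills*
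$$
|g|\le\frac{2\eta}b,\qquad g:=\frac1m\sum_ju_j\nabla\hat h(\theta+z_j).
$$
*Then $D_\lambda(\theta)\le5\eta$.*

*Proof.* Write $\theta=\delta v$, and set $F(z)=\partial_v\hat h(\theta+z)$, $\bar F=\mathbb EF(Z)$ and $M=\|\hat h\|/b^2$. Since $F$ is $2M$-Lipschitz, (11) and the bound on $\rho'$ give
$$
\mathbb E|F(Z)-\bar F|\le2M,\qquad\frac1m\sum_j|F(z_j)-\bar F|\le2M+r\|\hat h\|\le3M.
$$
From $g\cdot v=\frac1m\sum_ju_jF(z_j)$, we infer $|\bar F|\le2|g|+6M$. Hence, $\mathbb E|F(Z)|\le2|g|+8M$.

By Taylor's theorem, $|\hat h(\theta+z)-\hat h(z)|\le\delta|F(z)|+\delta^2M$. As $\chi$ is $1$-Lipschitz and $\delta\le b/4$, it follows that
$$
(P_\theta-P)\chi(\hat h)\le\eta+(8\delta+\delta^2)M.
$$
We insert this into (7) and maximize over $\|\hat h\|$ to get
$$
D_\lambda(\theta)\le3\eta+\frac1{2\lambda}\Big(2r+\frac{8\delta+\delta^2}{b^2}\Big)^2\le4\eta+\frac{(8\delta+\delta^2)^2}\Lambda .
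$$
Finally, (14) yields
$$
\frac{(8\delta+\delta^2)^2}\Lambda\le CL\Big(\frac{L\log(1/L)}\Lambda+\sqrt{\frac L\Lambda}+L^2+\frac1{b^2}+\lambda L\Big)\le\frac L6
$$
for small $c_0$ and large $C_0$. Rearranging $D_\lambda(\theta)\le4\eta+(D_\lambda(\theta)+\eta)/6$ proves the claim. ∎

The following algorithm alternates between training the discriminator and a gradient step for the generator.

> **Algorithm 1.** *Input:* data $x_1,\dots,x_n$, simulations $z_1,\dots,z_m$, and $\eta\ge\varepsilon$.
>
> Set $\tau=\eta$ and $\lambda_*=C_0\eta\log(1/\eta)/b^4$. Initialize $\theta$ as the coordinatewise median of the $x_i$ minus that of the $z_j$.
>
> For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge\lambda_*$:
>
> 1. Compute weights with $\Phi(u,w)\le D_\lambda(\theta)+\lambda\eta^2/8$.
> 2. Set $g=\frac1m\sum_ju_j\nabla h_{u,w}(\theta+z_j)$.
> 3. If $|g|>\eta/b$, update $\theta\leftarrow\theta-\frac{\lambda b^2}2g$ and return to step 1. Otherwise, pass to the next $\lambda$.
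>
> *Output:* $\theta$.

**Theorem 14.** *Let Assumption 4 hold. There are absolute constants $\eta_0,C_1>0$ with the following property. Let $0<\eta\le\eta_0$, $\varepsilon\le\eta$ and $n,m\ge C_1d^2\eta^{-2}\log(2/\beta)$. Then, with probability at least $1-\beta$ and for every action of the adversary, Algorithm 1 stops after at most $C_1d^2/\eta^2$ executions of step 1, and its output satisfies*
$$
|\theta-\theta_0|\le C_1\eta\sqrt{\log(1/\eta)}.
$$
*In particular, its running time is polynomial in $n,m,d$ and $1/\eta$.*

*Proof.* i) *Initialization.* By Lemma 1, event (12) holds for $r=\eta/(2b^2)$ with probability at least $1-\beta/2$. Then (13) holds for all $\lambda\in[\lambda_*,1]$.

Each coordinate of $Z$ leaves $[-3,3]$ with probability at most $1/9$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$, in every coordinate at most a quarter of the clean data and at most a quarter of the simulations do so. Since $\varepsilon<1/4$, the initial point satisfies $|\theta-\theta_0|\le6\sqrt d$. Lemma 3 i) gives
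$$
D_1(\theta)\le\tfrac12\big(6\sqrt d/b+2r+2\varepsilon\big)^2 .
$$
For large $C_0$ and small $\eta_0$, the conditions on $L$ in Proposition 13 therefore hold at $\lambda=1$.

ii) *Descent.* For fixed $(u,w)$, the vector $g$ is the gradient of $\Phi$ with respect to $\theta$. The only part of $\Phi$ that depends on $\theta$ is
$$
-\frac1{\lambda mn}\sum_{i,j}u_jw_iK(\theta+z_j,x_i),
$$
whose Hessian has norm at most $2/(\lambda b^2)$. Thus, an update decreases $\Phi$ by at least $\lambda b^2|g|^2/4\ge\lambda\eta^2/4$. By Lemma 3 iii), it decreases $D_\lambda$ by at least $\lambda\eta^2/8$. Hence, each stage terminates and preserves the conditions on $L$.

iii) *Induction over $\lambda$.* At the end of a stage, we have $\frac1m\sum_j(1-u_j)\le\Phi(u,w)\le\frac12$. Further, $\|h_{u,w}-\hat h\|\le\eta/2$ by Lemma 3 iii). Replacing $h_{u,w}$ by $\hat h$ thus changes $g$ by at most $\eta/(2b)$, and Proposition 13 gives $D_\lambda(\theta)\le5\eta$.

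By Lemma 3 i), the next stage starts with $L\le11\eta\le c_0$. For $C_0\ge11/c_0$, it also holds
$$
L\log(1/L)\le11\eta\log(1/\eta)\le c_0\lambda_*b^4.
$$
So the conditions on $L$ hold in every stage.

iv) *Conclusion.* The last stage has $\Lambda\le2C_0\eta\log(1/\eta)$ and ends with $\eta\le L\le6\eta$. Since $b\sqrt{\lambda L}=\sqrt{\Lambda L}/b$, the error bound follows from (14).

The first stage makes at most $8/\eta^2$ updates, and each later one at most $80/(\lambda\eta)$. The total is $O(\eta^{-2}+1/(\lambda_*\eta))=O(d^2/\eta^2)$. Each execution of step 1 solves a convex quadratic program to inverse polynomial accuracy. ∎

## 6 Conclusions and Limitations

Regularizing a Huber-type $f$-divergence by the squared MMD gives a likelihood-free estimator that is efficient in every regular model. Its contamination error in total variation is asymptotically within a factor of two of the optimum. For location families, the same criterion can be trained to dimension-free accuracy in polynomial time.

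Theorems 7 and 10 are asymptotic, and the sample size at which they take effect depends on the model. Theorem 14 covers only location families and requires an upper bound on $\varepsilon$. It uses $O(d^2/\varepsilon^2)$ samples, while methods designed for mean estimation need nearly linear samples in $d$. Moreover, Algorithm 1 does not use the tuning of Assumption 3, so we do not claim that its output is efficient. We do not know whether Proposition 13 extends to scatter parameters or to nonlinear generators.
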